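# The Probe Complexity of Approximating Syntactic Distances to Temporal Logic Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sistla defined a syntactic distance between a sequence of $n$ database states and a temporal logic query, based on a vector norm $F_k$. For finite $k$ he computed it in time quadratic in $n$. This paper determines how much of the sequence must be read to approximate that distance. Fix a finite $k$, a query whose Until operators are nested to depth $h\ge1$, and an additive error. Then a randomized algorithm needs to read only $O(\log n\,(\log\log n)^{h-1})$ states. For every $h$ there are a query and an error for which this bound is optimal. If the positions must be chosen in advance, the worst-case bound becomes $(\log n)^{h+o(1)}$. Exact evaluation of a fixed query takes $O(n\log n)$ operations, which is optimal for algebraic computation trees when $k=1$.

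## 1 Introduction

Similarity based retrieval ranks the sequences of a database by how nearly they satisfy a query. Sistla [Si05] proposed several distance measures for this purpose. One of them, the syntactic distance for temporal logic, evaluates an Until operator by taking the best $F_k$-average over the windows that begin at the current position. For finite $k$, his algorithm reads all $n$ states and takes time $O(n^2)$ per operator.

Consider, for example, a collection of long sensor logs and the query "the pressure stays normal until the valve opens". To rank the logs it is enough to know their distances up to a small additive error, and one would like to obtain these without scanning each log. For a single Until this is easy, since only $O(\log n)$ window lengths are essentially different and each average can be sampled. If the averaged condition itself contains an Until, every sample requires another search through the window lengths. Nesting to depth $h$ thus leads to about $(\log n)^h$ probes.

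We show that this cost is necessary for algorithms that choose their positions in advance. An adaptive algorithm can do much better, and we find its optimal cost. For fixed finite $k$, fixed queries of depth $h$ and a sufficiently small fixed error, the worst-case number of probes is
$$\Theta\big(\log n\,(\log\log n)^{h-1}\big).$$
So the outermost Until costs a factor $\log n$, and each further level costs a factor $\log\log n$.

The lower bounds come from nested blocks, each of which hides information at a random scale. The upper bound looks for such scales by binary search. The difficulty is that an average can move away from its value and later return, so binary search can miss a scale that matters. We analyze an ideal procedure that stops at such scales. We then estimate its expected output, without running it, by a signed combination of binary searches.

Section 2 fixes the model and Section 3 proves the lower bounds. Section 4 solves an estimation problem on trees, from which Section 5 derives the upper bounds. Section 6 treats exact evaluation. Earlier work is discussed in Section 7, and Section 8 concludes.

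## 2 Definitions and Notation

Let $d=(d_0,\dots,d_{n-1})$ be a database sequence and $d[i]$ its suffix starting at $d_i$. Each state gives each atomic proposition $P$ an arbitrary value $simval(d_i,P)\in[0,1]$. Fix an integer $k\ge1$. We describe the distance of [Si05, Section 4] through its $k$-th powers
$$V_f(i)=syndist(d[i],f,F_k)^k .$$
Writing $\mathsf X$ for Nexttime and $\mathsf U$ for Until, the definition is as follows.

- $V_P(i)=(1-simval(d_i,P))^k$, $V_{true}=0$ and $V_{false}=1$.
- $V_{g\wedge g'}=\max(V_g,V_{g'})$, $V_{g\vee g'}=\min(V_g,V_{g'})$ and $V_{\neg g}=(1-V_g^{1/k})^k$.
- $V_{\mathsf Xg}(i)=V_g(i+1)$ for $i<n-1$, and $V_{\mathsf Xg}(n-1)=1$.
- $V_{g\,\mathsf U\,g'}=U(V_g,V_{g'})$, where
$$U(a,a')(i)=\min_{i\le j<n}\frac{a_i+\dots+a_{j-1}+a'_j}{j-i+1}.$$

The last fraction is the *cost* of the window $[i,j]$. At the final position, Sistla's definition gives $\mathsf Xg$ the value $\infty$, while his algorithm gives it $1$. We follow the algorithm, so that all values lie in $[0,1]$. The *depth* of a formula is the maximum number of nested Until operators in it.

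A *probe* returns all the similarity values of one state. Algorithms are randomized and know $n$, and we count their probes in the worst case. An algorithm is *non-adaptive* if it chooses all its positions before seeing any answer.

To *$\varepsilon$-estimate* a number is to output a value within $\varepsilon$ of it with probability at least $2/3$. The median of $O(\log(1/\delta))$ repetitions fails with probability at most $\delta$. Estimates of numbers in $[0,1]$ are clipped to $[0,1]$. To *estimate* means to $\varepsilon$-estimate for an arbitrary fixed $\varepsilon>0$. By uniform continuity, estimating $V_f(0)$ is equivalent to estimating $syndist(d,f,F_k)$.

Implied constants may depend on the formula, $k$ and $\varepsilon$. Logarithms are to base 2, and $n$ is assumed large.

For a vector $a$, let $\|a\|$ be the mean of the $|a_i|$. Let $Ma(i)$ be the largest mean of $a$ over a window $[i,j]$. An operation on vectors in $[0,1]^n$ is *stable* if it is uniformly continuous for $\|\cdot\|$, with a modulus independent of $n$.

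**LEMMA 2.1:** Every $e\in[0,1]^n$ satisfies $\|Me\|\le2\sqrt{\|e\|}$. All the operations defining $V_f$ are stable.

**Proof:** Scanning from left to right, cover the positions where $Me>\lambda$ by disjoint windows of mean greater than $\lambda$. These windows have total length at most $n\|e\|/\lambda$. Hence $\|Me\|\le\lambda+\|e\|/\lambda$ for every $\lambda>0$, which gives the inequality.

If both arguments of $U$ change pointwise by at most $e$, its value changes pointwise by at most $Me$. The operator $\mathsf X$ does not increase distances. The connectives apply uniformly continuous functions pointwise, so they are stable by Markov's inequality. □

## 3 Lower Bounds

In this section we use the *scores* $s_f=1-V_f$. On scores, $\wedge$ is the minimum, $\vee$ is the maximum, and $s_{g\mathsf Ug}=Ms_g$. Atomic propositions can be given arbitrary scores in $[0,1]$. Define
$$g_0=P,\qquad g_r=\big((g_{r-1}\,\mathsf U\,g_{r-1})\vee Q_r\big)\wedge R_r,\qquad f_h=g_{h-1}\,\mathsf U\,g_{h-1}.$$
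The formula $f_h$ has depth $h$.

**The hard sequences**

Let $D=\lfloor(\log n)/(4h)\rfloor$, $N=2^{3D}$ and $L_r=(2N)^r$. A *0-block* is a single position. For $1\le r<h$, an *$r$-block* consists of $N$ *slots*. Each slot is an *$r$-gap* of length $L_{r-1}$ followed by an $(r-1)$-block, which we call a sub-block. An $r$-block thus has length $L_r$.

For $1\le i\le D$, *region* $i$ is the interval $[2^{i-1}L_{h-1},2^iL_{h-1})$. The regions fit in the sequence. We tile them with $(h-1)$-blocks, and the remaining positions belong to no block.

Every block has a *type* $p\in\{0,\frac14,1\}$. Under the distribution $\mu_0$, all $(h-1)$-blocks have type 0. Under $\mu_i$, those in region $i$ have type 1 and the others have type 0.

For $r\ge1$, an $r$-block of type $p$ gives types to its sub-blocks as follows.

1. It has an independent *hidden scale* $t$, uniform in $\{D+1,\dots,2D\}$. Its slots are divided into consecutive *cells* of $2^t$ slots, and the cells into consecutive pairs called *frames*.
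2. Each frame independently draws a uniform bit $z$, and a bit $z'$ that equals $z$ with probability $p$.
3. The sub-blocks in the first cell of the frame get type $z/4$. Those in the second cell get type $z'$.

The score of $P$ at a 0-block is the type of that block, and it is 0 elsewhere.

The scores of the other propositions are not random. For $z\in\{0,1\}$ put
$$m_z=\frac14+\frac12\int_0^1\max\Big\{\frac13,\frac{4+zy}{8+8y}\Big\}\,dy,$$
so that $m_0<m_1\le\frac12$. Let $\alpha_0=0$, $\beta_0=1$ and
$$\alpha_r=\tfrac12\Big(\alpha_{r-1}+\big(\tfrac16+\tfrac{m_0}2\big)\beta_{r-1}\Big),\qquad \beta_r=\tfrac14(m_1-m_0)\beta_{r-1}.$$
Then $\beta_r>0$ and $\alpha_r+\beta_r\le1$. The scores of $(Q_r,R_r)$ are

- $(\alpha_{r-1}+\beta_{r-1}/3,\ \alpha_{r-1}+\beta_{r-1}/2)$ in the $r$-gaps;
- $(0,0)$ in the $(r-1)$-blocks;
- $(\alpha_r,\alpha_r)$ outside the $r$-blocks.

In particular, $s_{g_r}=\alpha_r$ outside the $r$-blocks. The next lemma says that inside an $r$-block the averages of $s_{g_r}$ reveal its type.

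**LEMMA 3.1:** Under each of $\mu_0,\dots,\mu_D$, the following holds with probability $1-o(1)$. For every $r<h$, every $r$-block, of type $p$ say, and every interval $J$ in that block,
$$\sum_{i\in J}s_{g_r}(i)=(\alpha_r+\beta_rp)|J|+o(L_r),$$
with a uniform error term.

**Proof:** The case $r=0$ is exact. Assume the claim for $r-1$. Let $a$ be the vector that equals $p'$ on each $(r-1)$-block of type $p'$ and is 0 elsewhere.

Consider a window that starts in an $r$-gap, at least $\gamma L_{r-1}$ positions before the end of the gap. If it meets $j$ of the $(r-1)$-blocks, its length is at least $j\gamma L_{r-1}$. So the means of $s_{g_{r-1}}$ and of $\alpha_{r-1}+\beta_{r-1}a$ over the window differ by $o(1)/\gamma$. Let $\gamma$ tend to 0 slowly. On all but an $o(1)$ fraction of every $r$-gap we obtain
$$s_{g_r}=\alpha_{r-1}+\beta_{r-1}A+o(1),\qquad\text{where } A=\min\{\tfrac12,\max\{\tfrac13,Ma\}\}.$$

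Every slot begins with its gap, so the mean of $a$ over any prefix of a frame is at most $5/16<1/3$. Windows that leave their first frame can therefore be ignored in computing $A$. At the gap positions of a frame there are three cases.

- If $z'=0$, then $A=1/3$.
- If $z'=1$ and the position is in the second cell, then $A=1/2$, as shown by the window ending with the current slot.
- Suppose $z'=1$ and the position lies $y$ cell lengths before the second cell. Windows inside the first cell have mean at most $1/4$. Among the other windows the best ends with the frame. Hence $A=\max\{\frac13,\frac{4+zy}{8+8y}\}+O(2^{-t})$.

So, up to $o(1)$, the mean of $A$ over the gaps of a frame is $1/3$ if $z'=0$ and $m_z$ if $z'=1$. The expectation of this quantity is $\frac16+\frac{m_0}2+\frac p2(m_1-m_0)$. The gaps fill half of the frame, and $s_{g_r}=0$ on the other half. This gives the mean $\alpha_r+\beta_rp$.

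A block has at least $2^{D-1}$ frames, which are independent given $p$ and $t$. Apply Hoeffding's inequality to every initial segment of frames, allowing a deviation of $2^{-D/4}$ times the number of frames in the block. Each application fails with probability $\exp(-2^{\Omega(D)})$, and there are at most $n$ applications. The frames cut by the ends of $J$ contribute $o(L_r)$. □

**The cost of learning a type**

Fix the hidden scales and a set $S$ of probed positions. A 0-block is *open* if it belongs to $S$. For $r\ge1$, an $r$-block is *open* if one of its frames has an open sub-block in each of its two cells.

**LEMMA 3.2:** Given the hidden scales, the joint distribution of the answers inside a block that is not open is the same for all types of that block.

**Proof:** We use induction on the level, the case of 0-blocks being trivial. The sub-blocks are independent given their types. By induction, only the types of the open sub-blocks affect the distribution of the answers. These types involve at most one of the bits $z,z'$ of each frame. Such bits are independent and uniform for every $p$. □

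**LEMMA 3.3:** Run an algorithm on $\mu_0$, and let $O_r$ be the number of $r$-blocks that are open at the end. There is an absolute constant $C$ such that, for $1\le r<h$,
$$\mathbb E\,O_r\le\frac C{\log D}\,\mathbb E\,O_{r-1}.$$
For a non-adaptive algorithm, $\mathbb E\,O_r\le\mathbb E\,O_{r-1}/D$.

**Proof:** Fix an $r$-block $X$. Condition on the coins of the algorithm, the type of $X$, the data outside $X$, and the hidden scales of all blocks strictly inside $X$. The hidden scale $t$ of $X$ is still uniform. Let $O$ be the number of sub-blocks of $X$ that become open. We bound $\Pr[X\text{ is open}]$ in terms of $\mathbb E\,O$, and the lemma follows by averaging and summing over $X$.

Regard the slots of $X$ as the leaves of a complete binary tree. Two slots lie in different cells of one frame exactly when their lowest common ancestor has height $t+1$.

For a non-adaptive algorithm, the conditioning determines the open sub-blocks. A set of $O$ leaves has at most $O$ distinct pairwise lowest common ancestors. So $X$ is open with probability at most $O/D$.

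An adaptive algorithm can be simulated so that the type of a sub-block is looked up only at the probe that opens it. Earlier probes into the sub-block are answered from their conditional distribution, which by Lemma 3.2 does not depend on the type. From the opening probe on, we use the conditional distribution given the type.

Fix the coins of this simulation, which are independent of $t$. It becomes a ternary decision tree on the types, and whether $O\ge1$ is now determined. Let $j=\lfloor(\log D)/4\rfloor$. The tree has at most $3^j$ possible sequences of first $j$ lookups, and each sequence opens $X$ for at most $j^2$ values of $t$. Therefore
$$\Pr[X\text{ is open}]\le\Pr[O>j]+\frac{3^jj^2}D\Pr[O\ge1]\le\Big(\frac1j+\frac{3^jj^2}D\Big)\mathbb E\,O .$$
The last factor in parentheses is $O(1/\log D)$. □

**THEOREM 3.4:** Let $h\ge1$, let $k$ be finite, and put $\varepsilon=\beta_{h-1}/(5k)$. Every algorithm that $\varepsilon$-estimates $syndist(d,f_h,F_k)$ makes $\Omega(\log n\,(\log\log n)^{h-1})$ probes. Every non-adaptive one makes $\Omega((\log n)^h)$ probes.

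**Proof:** The score of $f_h$ at position 0 is the largest prefix mean of $s_{g_{h-1}}$. The first $L_{h-1}$ positions lie in no block. By Lemma 3.1, with probability $1-o(1)$ this score is $\alpha_{h-1}+o(1)$ under $\mu_0$. Under $\mu_i$ it is at least $\alpha_{h-1}+\beta_{h-1}/2-o(1)$, as shown by the prefix ending with region $i$.

The corresponding distances differ by at least $\beta_{h-1}/(2k)-o(1)>2\varepsilon$. So the algorithm distinguishes $\mu_0$ from each $\mu_i$ with advantage at least $1/4$.

Fix the hidden scales and the coins of the algorithm. By Lemma 3.2, a sequence of probes and answers that opens no $(h-1)$-block of region $i$ is equally likely under $\mu_0$ and $\mu_i$. Hence, under $\mu_0$, each region contains an open $(h-1)$-block with probability at least $1/4$. Thus $\mathbb E\,O_{h-1}\ge D/4$.

The number of probes is at least $O_0$. Applying Lemma 3.3 $h-1$ times gives both bounds. □

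## 4 Computations on Trees

Throughout this section $D\ge2$. We first need a binary search that tolerates noise and does not assume monotonicity. Call a coin *low* if its probability of heads is at most $1/24$, and *high* if it is at least $11/12$.

**LEMMA 4.1:** Given coins $1,\dots,D'$ with $D'\le D$, there is a procedure that makes $O(\log(D/\delta))$ tosses, returns an index or fails, and has the following properties.

1. Each low coin is returned with probability at most $\delta/D$.
2. If $\tau\le D'$ and the coins $\tau,\dots,D'$ are all high, an index at most $\tau$ is returned with probability at least $1/36$.

**Proof:** Add a coin 0 that always shows tails. Form the binary search tree with root $[0,D']$, in which an interval $[a,b]$ with $b>a+1$ has children $[a,m]$ and $[m,b]$, where $m=\lfloor(a+b)/2\rfloor$. Its height is at most $H=\lceil\log D\rceil$.

Walk for $8H$ steps from the root. At $[a,b]$, toss the coins $a,m,b$. If $a$ shows heads or $b$ shows tails, move to the parent. Otherwise move to $[a,m]$ if $m$ shows heads, and to $[m,b]$ if it does not. Stay in place if the required neighbor does not exist.

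Then choose a random step and one of its three indices at random. Toss that coin $O(\log(D/\delta))$ times, and return its index if at least $1/16$ of the tosses are heads. Property 1 follows from Hoeffding's inequality.

For property 2, call a coin *positive* if its probability of heads exceeds $1/2$. The *intended move* is the move made when exactly the positive coins show heads. Call $[a,b]$ *proper* if $b$ is positive and $a$ is not. The root is proper. From a proper inner node the intended move leads to a proper child, and from an improper node it leads to the parent. So no edge is an intended move in both directions.

Since the graph is a tree, there is a potential that drops by 1 along every intended move and is constant across all other edges. Any two of its values differ by at most $2H$.

Call an interval *useful* if it is a proper leaf, or if one of its three coins has probability strictly between $1/12$ and $11/12$. At any other interval the intended move is made with probability at least $3/4$, so the potential drops by at least $1/2$ in expectation. At a useful interval it rises by at most 1. The expected number $T$ of steps taken from useful intervals therefore satisfies $(8H-T)/2-T\le2H$, that is, $T\ge8H/6$.

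A useful interval has an index at most $\tau$ whose probability of heads exceeds $1/12$. We choose such an index with probability at least $1/18$, and it passes the final test with probability at least $1/2$. □

**Stopping at the first mark**

Consider a complete $B$-ary tree. A *random path* goes from the root to a uniform leaf. A *search* is a randomized procedure that is given a path and either returns an inner node on it or fails. Let $w(u)$ be the probability that the search returns $u$ when given a random path through $u$. For a positive integer $R$, put
$$p(u)=1-(1-w(u))^R .$$
The ideal operation *First* draws a random path and marks each of its inner nodes $u$ independently with probability $p(u)$. It returns the first marked node, or the leaf if there is none. Equivalently, it walks down at random and stops at each inner node $u$ with probability $p(u)$. We write $\Pr[u]$ for the probability that a random path passes through $u$.

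**LEMMA 4.2:** Let $Z$ be a set of inner nodes, none an ancestor of another. Suppose that for each $z\in Z$, on a random path through $z$, the search returns $z$ or an ancestor of $z$ with probability at least $\kappa$. Then First passes a node of $Z$ without stopping with probability at most $1/(\kappa R)$.

**Proof:** Let $\Pi(u)$ be the product of $1-p$ over $u$ and its ancestors. Since $Rw(1-p)\le p$, the sum of $w(u)\Pi(u)$ along any path is at most $1/R$. So the expected value of $\Pi$ at the node returned by the search, counting failure as 0, is at most $1/R$.

As $\Pi$ decreases along paths, this expectation is at least $\kappa\sum_{z\in Z}\Pr[z]\Pi(z)$. The last sum is the probability to be bounded. □

**LEMMA 4.3:** Suppose a procedure with output in $[0,1]$ makes at most $K$ calls to First, with parameter $R$, on subtrees and searches of its choice. Suppose that it makes at most $q$ probes itself, and that one run of any of these searches makes at most $q$ probes. Then its expected output can be $\varepsilon$-estimated, without calls to First, with $O(q)$ probes. The constant depends only on $K$, $R$ and $\varepsilon$.

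**Proof:** It suffices to generate, with $O(q)$ probes, a variable bounded by a constant whose mean is within $\varepsilon/2$ of the expected output. We can then average independent copies. We use induction on $K$, the case $K=0$ being immediate.

Run the procedure up to its first call. Let $H(u)$ be its expected output when it is continued with the answer $u$. By induction, we can generate a variable in $[0,1]$ with mean arbitrarily close to $H(u)$, using $O(q)$ probes.

Let $x$ be the leaf of the random path, and let $u_1,\dots,u_N$ be the marked nodes in order. Put
$$\Delta(u)=H(u)-\mathbb E[H(x)\mid\text{the path passes through }u].$$
The expected output is $\mathbb E\,H(x)+\mathbb E\,\Delta(u_1)$, where $\Delta(u_1)=0$ if $N=0$. The first term can be sampled directly, and so can $\Delta(u)$ for a given $u$. It remains to handle the second term.

Consider the following experiment. Run the search on a random path, obtaining $v_1$. Run it on a fresh random path through $v_1$, obtaining $v_2$, and continue up to $v_r$. Abandon the experiment if a search fails or if some $v_{i+1}$ is not a proper descendant of $v_i$. A given descending chain arises with probability $\Pr[v_r]\prod_iw(v_i)$.

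The ratio $p(v)/w(v)=\sum_{i<R}(1-w(v))^i$ has an unbiased estimator bounded by $R$. It is the number of searches on random paths through $v$ needed to obtain $v$, capped at $R$. Multiply independent such estimators for $v_1,\dots,v_r$ by an estimator for $\Delta(v_r)$, and give abandoned experiments the value 0. For each fixed $r$ this yields a bounded variable with mean arbitrarily close to
$$T_r=\sum_{v_1,\dots,v_r}\Pr[v_r]\,p(v_1)\cdots p(v_r)\,\Delta(v_r)=\mathbb E\sum_{i=1}^N\binom{i-1}{r-1}\Delta(u_i).$$

The same calculation with 1 in place of $\Delta$ shows that $\mathbb E\binom Nr\le R^r$. For $\theta=1+1/(2R)$, the binomial theorem then gives $\mathbb E\,\theta^N\le2$.

The functions $\pi(y)\theta^{-y}$, with $\pi$ a polynomial, are uniformly dense in the continuous functions on $[0,\infty)$ that vanish at infinity [St48]. So for every $\delta>0$ there is a polynomial $\pi$ with $|\pi(0)-1|\le\delta$ and $|\pi(y)|\le\delta\theta^y$ for $y=1,2,\dots$. Since $|\Delta|\le1$,
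$$\mathbb E\,\Big|\sum_{i=1}^N\pi(i-1)\Delta(u_i)-\Delta(u_1)\Big|\le\delta\,\mathbb E\,\frac{\theta^N}{\theta-1}\le4R\delta .$$

Write $\pi(y)=\sum_ra_r\binom y{r-1}$. Then $\sum_ra_rT_r$ is within $4R\delta$ of $\mathbb E\,\Delta(u_1)$. This is a finite sum whose coefficients depend only on $R$ and $\delta$. We choose $\delta$ first, and then the accuracy of the recursive estimates. □

**Tree programs**

A *tree program* acts on a complete $B$-ary tree of height at most $D$. The data in a leaf can be read with $O(1)$ probes. There are $m$ *registers* $j$, each with a *rank* in $\{1,\dots,h\}$. Their values at a node $u$ form a vector $c(u)\in[0,1]^m$, which is given at the root. The other values are determined by
$$Y_j(u)=\text{the mean of }G_{j,x}(\text{data of }x,\ c(x))\text{ over the leaves }x\text{ below }u,$$
$$c_j(u')=\min\{c_j(u),\ \Phi_{j,u'}(Y_j(u_1),\dots,Y_j(u_B))\},\tag{1}$$
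where $u_1,\dots,u_B$ are the children of $u$ and $u'$ is one of them. The function $G_{j,x}$ uses only registers of smaller rank than $j$, so the definition is not circular. The *output* is the mean over all leaves of a further function $G_{*,x}$, which may use all registers.

All these functions are known and take values in $[0,1]$. The functions $\Phi$ are 1-Lipschitz for the maximum norm, and the functions $G$ have a common modulus of continuity in $c$. We treat $B$, $m$, this modulus and the cost of reading a leaf as constants.

**LEMMA 4.4:** The output of a tree program with ranks at most $h$ can be estimated with $O((\log D)^h)$ probes.

**Proof:** If $h=0$ there are no registers, and we sample leaves. Let $h\ge1$, assume the lemma for $h-1$, and put $q=(\log D)^{h-1}$.

*Expanding a node.* Suppose $c(u)$ is replaced by a vector $\hat c$ and the subtree of $u$ is recomputed. The numbers $Y_j(u')$ at the children of $u$ depend only on the coordinates of $\hat c$ of smaller rank than $j$. They do so with a modulus of continuity independent of the tree. This follows by induction on the rank, since means, minima and the functions $\Phi$ do not increase errors in the maximum norm.

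These numbers can be estimated with $O(q)$ probes, in order of rank. Sufficiently accurate estimates for the smaller ranks give, by (1), the registers of smaller rank at $u'$. Then $Y_j(u')$ is the output of a tree program with ranks less than $h$. We call this *expanding $u$ with $\hat c$*.

Choose constants $\eta_h\gg\dots\gg\eta_1>0$ in this order, and write $\eta(j)$ for the constant belonging to the rank of $j$. Call $\hat c_j$ *accurate* at $u$ if $|\hat c_j-c_j(u)|\le4\eta(j)$. We choose the constants so that two conditions hold.

- If all registers are accurate at a leaf, the error in $G_*$ is at most $\varepsilon/4$.
- If all registers of smaller rank than $j$ are accurate at $u$, replacing $c(u)$ by $\hat c$ changes each $Y_j(u')$ by at most $\eta(j)/4$.

Expansions are made with error at most $\eta_1/4$ and failure probability at most $\xi\le1/24$. Under the hypothesis of the second condition, a successful expansion gives every $Y_j(u')$ to within $\eta(j)/2$.

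*The ideal procedure.* The procedure walks down from the root and maintains a vector $\hat c$, which is initially exact. On reaching a leaf $x$, it outputs $G_{*,x}$ evaluated with $\hat c$. A *stage* starting at an inner node $v$ has three steps.

1. Expand $v$. Let $y_j$ be the mean of the estimates of $Y_j$ at its children.
2. Define $\hat c(u)$ throughout the subtree of $v$ by rule (1), with every value of $Y_j$ replaced by $y_j$. This needs no probes. The *coin* of an inner node $u$ expands $u$ with $\hat c(u)$, and shows heads if some estimate of some $Y_j(u')$ differs from $y_j$ by more than $2\eta(j)$. The search of this stage applies Lemma 4.1 to the coins along a path.
3. Call First on the subtree of $v$ and move to the node $u$ that it returns. If $u$ is an inner node, expand it afresh with $\hat c(u)$ and move to a uniform child. Compute $\hat c$ at that child from (1) and the fresh estimates. The next stage starts there.

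If the procedure has not finished after $K$ stages, it outputs 0. Each search costs $O(q\log D)$ probes. By Lemma 4.3, it is enough to choose constants $K,R,\delta,\xi$ for which the expected output is within $\varepsilon/2$ of the output of the program.

*Errors in a stage.* Call an inner node $u$ in the subtree of $v$ *active for $j$* if $|Y_j(u')-y_j|>4\eta(j)$ for some child $u'$. Call it *quiet* if $|Y_j(u')-y_j|\le\eta(j)$ for all $j$ and all children $u'$. The stage *goes wrong* if the expansion in step 1 or step 3 fails, if First passes an active node without stopping, or if First stops at a quiet node.

Until something goes wrong, every number substituted for $Y_j$ in (1) along the walk is within $4\eta(j)$ of the truth. Since (1) takes a minimum, these errors do not accumulate, and all registers remain accurate.

Suppose that nothing has gone wrong before the current stage. Ancestors are now taken within the subtree of $v$. If no proper ancestor of $u$ is active for $j$, then $\hat c_j(u)$ is accurate. So a quiet node with no active proper ancestor has a low coin, and it satisfies $p(u)\le R\delta/D$. First stops at such a node with probability at most $R\delta$.

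We next prove the following claim by induction on the rank $\rho$ of $j$.

> Suppose $u$ is active for $j$, and neither $u$ nor its ancestors are active for a register of smaller rank. Then on a random path through $u$, all coins from $u$ onward are high with probability at least $\prod_{i\le\rho}(\eta_i/B)$.

The coin of $u$ is high. With probability at least $1/B$, the path enters a child that witnesses activity. Say that $Y_j>y_j+4\eta(j)$ there; the other sign is symmetric. From this child on, $Y_j$ is a martingale in $[0,1]$. Stop it at the first node that has $Y_j\le y_j+3\eta(j)$, is a leaf, or is active for a register of smaller rank.

Every node before the stopping node has a child with $Y_j>y_j+3\eta(j)$. Its registers of smaller rank are accurate, so its coin is high. By optional stopping, with probability at least $\eta(j)$ we still have $Y_j>y_j+3\eta(j)$ at the stopping node. In that case either the node is a leaf, or the induction hypothesis applies to it with an active register of least rank. This proves the claim.

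Let $Z$ consist of the active nodes with no active proper ancestor. By the claim and Lemma 4.1, Lemma 4.2 applies with $\kappa=\frac1{36}\prod_{i\le h}(\eta_i/B)$. So the stage goes wrong with probability at most
$$2\xi+R\delta+\frac1{\kappa R}.$$

*The number of stages.* Call a stage *productive* if $|y_j-Y_j(v)|\le\eta(j)/2$ for all $j$, and First stops at an inner node that is not quiet. Given this, with probability at least $1/B$ some $Y_j$ differs by at least $\eta_1/2$ between $v$ and the start of the next stage.

The walk follows a random path, and the stages start at stopping times. Martingale increments are orthogonal, so the expected sum of the squares of these differences, over all stages and registers, is at most $m$. The expected number of productive stages is therefore at most $4Bm/\eta_1^2$.

If nothing goes wrong and the procedure is cut off, all $K$ stages are productive. Hence the procedure reaches a leaf with accurate registers, except with probability at most
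$$\frac{4Bm}{\eta_1^2K}+K\Big(2\xi+R\delta+\frac1{\kappa R}\Big).$$
Choose $K$, then $R$, and then $\delta$ and $\xi$, so that this is at most $\varepsilon/4$. If a walk that is cut off is continued at random, the final leaf is uniform. The expected output is thus within $\varepsilon/2$ of the output of the program. □

## 5 Algorithms for Temporal Formulas

Put $\Lambda=\log\log n$. We first estimate the mean value of a formula over all suffixes.

**LEMMA 5.1:** If $g$ has depth at most $r$, then $\|V_g\|$ can be estimated with $O(\Lambda^r)$ probes.

**Proof:** Let $b$ be a large constant and $B=2^b$. Choose $s$ uniformly from $\{b,\dots,2b-1\}$, and call the numbers $2^sB^t$, $t\ge0$, *sizes*. Let $W$ be the least size that is at least $2n$, so that $W<2Bn$. Place the sequence in $[0,W)$ at a uniform offset in $[0,W/2)$. The aligned subintervals whose lengths are sizes form a $B$-ary tree of height $O(\log n)$.

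A *run* for a non-root node $u$ is a union of at least $b$ consecutive siblings that begins immediately to the right of $u$ and lies inside the sequence. Define $\tilde U(a,a')(i)$ as the minimum of

- the costs of the windows $[i,j]$ that lie in the leaf containing $i$, and
- the means of $a$ over the runs for the nodes containing $i$.

If a window consists of a run for $u$ and at most $2|u|$ further positions, its cost is within $3/b$ of the mean of $a$ over the run. Taking the window from $i$ to the end of the run gives $\tilde U\ge U-3/b$.

Conversely, fix $a,a',i$ and an optimal window, of length $\ell$. Except with probability $O((\log b)/b)$, no size lies strictly between $\ell/(b+2)$ and $b\ell$. Let $L$ be the smaller of $W$ and the least size that is at least $b\ell$. Except with probability $1/b$, the window lies in one node of length $L$.

If this node is a leaf, $\tilde U$ considers the window itself. Otherwise its children have length less than $b\ell$, and hence at most $\ell/(b+2)$. The window then consists of a run for the child $u$ containing $i$ and at most $2|u|$ further positions. Consequently
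$$\mathbb E\,\|\tilde U(a,a')-U(a,a')\|=O((\log b)/b).$$

Changing the arguments of $\tilde U$ pointwise by at most $e$ changes its value by at most $2Me$. So $\tilde U$ is stable, uniformly in $b$ and the tree.

We also modify $\mathsf X$ to return 1 at the last position of each leaf. This operation is stable, and it differs from $\mathsf X$ on an expected fraction at most $2^{-b}$ of the positions. Let $\tilde V_g$ be the vector computed with the modified operations. By stability and induction on $g$, $\mathbb E\|\tilde V_g-V_g\|$ tends to 0 as $b\to\infty$, uniformly in $d$ and $n$. By Markov's inequality, it suffices to estimate $\|\tilde V_g\|$ for a large fixed $b$.

Extend all vectors by 0 outside the sequence. Introduce a register $j$ for each subformula $g'\,\mathsf U\,g''$, with the depth of that subformula as its rank and with value 1 at the root. Let $G_{j,x}$ be the mean of $\tilde V_{g'}$ over the leaf $x$. Let $\Phi_{j,u}$ be the least mean over a run for $u$, or 1 if there is no run.

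Inside a leaf, the modified values of a formula are determined by the data of the leaf and the registers of its Until subformulas. The dependence on the registers is uniformly continuous. Taking $G_{*,x}$ to be the mean of $\tilde V_g$ over $x$, we obtain a tree program with output $(n/W)\|\tilde V_g\|$. Since $W/n<2B$, Lemma 4.4 applies. □

Let $\bar V_g(\ell)$ be the mean of $V_g(0),\dots,V_g(\ell-1)$. It can depend on states beyond position $\ell$. The next lemma deals with that dependence once, for all $\ell$ together.

**LEMMA 5.2:** Let $g$ have depth at most $r$, and let $\delta>0$. There are a constant $\ell_0$ and a preprocessing step with $O(\Lambda^r\log n)$ probes that succeeds with probability at least $1-\delta$. After a successful preprocessing, $\bar V_g(\ell)$ can be $\delta$-estimated with $O(\Lambda^r)$ probes for any $\ell\ge\ell_0$.

**Proof:** For $r=0$ we sample positions. Let $r\ge1$, and let $\gamma>0$ be a small constant.

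For each subformula $u=g'\,\mathsf U\,g''$ of $g$, apply the lemma inductively to $g'$ with accuracy $\gamma^2$. Estimate $\bar V_{g'}$ on a grid of $O(\log n)$ lengths whose consecutive ratios are at most $1+\gamma^2$. Repeat each estimate $O(\Lambda)$ times and take the median. The total cost is $O(\Lambda^r\log n)$. With probability at least $1-\delta$, we now know, for every such $g'$ and every $i$, the sum of the first $i$ entries of $V_{g'}$ to within $2\gamma^2i+O(1)$.

Given $\ell$ and $i<\ell$, let $e_u(i)$ be the least cost, for $u$, of a window $[i,j]$ with $j\ge\ell$. Put $e_u(i)=1$ if there is no such window. For $i\le(1-\gamma)\ell$, every such window has length at least $\gamma(j+1)$. So at these positions $e_u$ is known to within $4\gamma+O(1/\ell)$ without further probes.

Obtain $g^\circ$ from $g$ by replacing every Until subformula $u$ with $u\vee E_u$, where $E_u$ is a new proposition. The depth does not change. Evaluate $g^\circ$ on $(d_0,\dots,d_{\ell-1})$, giving $V_{E_u}$ the known approximation of $e_u$.

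If we used the exact $e_u$, and the true values of the $\mathsf X$-subformulas at position $\ell-1$, this evaluation would reproduce $V_g$ on $[0,\ell)$. The actual evaluation introduces an error of norm at most $5\gamma+O(1/\ell)$ at a bounded number of places in the formula. Choose $\gamma$ small and then $\ell_0$ large. By stability, $\|V_{g^\circ}\|$ is within $\delta/2$ of $\bar V_g(\ell)$. We estimate it by Lemma 5.1. □

We also use the median elimination algorithm [EMM06]. Given $A$ distributions on $[0,1]$, it takes $O(A\delta^{-2}\log(1/\delta))$ samples. With probability at least $1-\delta$, it finds a distribution whose mean is within $\delta$ of the least mean.

**THEOREM 5.3:** Fix a finite $k$, a formula $f$ of depth at most $h$, where $h\ge1$, and $\varepsilon>0$. Then $syndist(d,f,F_k)$ can be $\varepsilon$-estimated with $O(\log n\,(\log\log n)^{h-1})$ probes. It can be $\varepsilon$-estimated non-adaptively with $O((\log n\log\log n)^h)$ probes.

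**Proof:** We estimate $V_f(i)$ by induction on $f$. Propositions, connectives and $\mathsf X$ are immediate. Let $f=g\,\mathsf U\,g'$. By passing to a suffix, assume $i=0$. Take a small constant $\delta$, and a constant $\ell_0\ge2/\delta$ that is large enough for Lemma 5.2.

The costs of the windows shorter than $\ell_0$ involve $O(1)$ entries of $V_g$ and $V_{g'}$, which we estimate by induction. A window of length $\ell\ge\ell_0$ has cost within $\delta$ of $\bar V_g(\ell)$. Restricting $\ell$ to a grid of $O(\log n)$ lengths, with consecutive ratios at most $1+\delta$, loses at most another $\delta$.

Apply Lemma 5.2 with $r=h-1$. For each grid length we can now generate a variable in $[0,1]$ with mean within $2\delta$ of $\bar V_g(\ell)$, using $O(\Lambda^{h-1})$ probes. Median elimination finds a nearly best length with $O(\log n)$ samples, and we then estimate its mean. The total is $O(\Lambda^{h-1}\log n)$ probes.

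For the non-adaptive bound we prove, by the same induction, that failure probability $(\log n)^{-c}$ can be achieved for any constant $c$. Short windows are handled as before. For each grid length $\ell$, sample $O(\Lambda)$ positions below $\ell$. Estimate $V_g$ at each of them recursively, with $c+3$ in place of $c$, and average. Hoeffding's inequality and a union bound give the required accuracy. Each level of depth multiplies the number of probes by $O(\Lambda\log n)$. □

The restriction to finite $k$ is necessary. Under $F_\infty$, with similarity values in $\{0,1\}$, the distance to $true\ \mathsf U\ P$ is 0 or 1 according to whether $P$ holds somewhere. Deciding this takes $\Omega(n)$ probes.

## 6 Exact Evaluation

Standard geometric methods show how far the quadratic bound of [Si05, Lemma 4.2] can be lowered when no error is allowed.

**LEMMA 6.1:** For fixed finite $k$, $syndist(d,f,F_k)$ can be computed with $O(length(f)\cdot n\log n)$ arithmetic operations, comparisons and $k$-th roots. For $k=1$ and $f=((P\,\mathsf U\,Q)\vee R)\,\mathsf U\,R$, every algebraic computation tree that computes it has depth $\Omega(n\log n)$.

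**Proof:** Put $S_i=a_0+\dots+a_{i-1}$. The cost of $[i,j]$ is the slope from $(i-1,S_i)$ to $(j,S_j+a'_j)$. Sweep from right to left, maintain the lower convex hull of the latter points, and find each tangent by binary search. This computes $U(a,a')$ in time $O(n\log n)$.

For the lower bound, let $m=\lfloor n/2\rfloor$ and $\gamma=n^{-4}$, and take reals $w_0,\dots,w_{m-1}\in[m,n-1]$. Put $x_i=2w_i(i-1)-w_i^2$ for $i<m$, and $x_i=0$ otherwise. Set $V_P(i)=\frac12+\gamma(x_{i+1}-x_i)$. Set $V_Q(i)=V_R(i)=1$ for $i<m$, and $V_Q(i)=\frac12+\gamma i^2$ and $V_R(i)=0$ for $i\ge m$.

For $P\,\mathsf U\,Q$, windows ending before $m$ have cost at least $\frac12+\frac1{4n}$ and are not optimal. So for $i<m$,
$$V_{P\mathsf UQ}(i)=\frac12+2\gamma w_i+\gamma\min_{m\le j<n}\frac{(j-w_i)^2}{j-i+1}.$$
The best window for the outer Until is the whole sequence. Hence $nV_f(0)=\sum_{i<m}V_{P\mathsf UQ}(i)$, and this equals $m/2+2\gamma\sum_iw_i$ exactly when all the $w_i$ are integers.

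With $O(n)$ further operations we can therefore decide membership in $\{m,\dots,n-1\}^m$. By Ben-Or's theorem [Be83], deciding a subset of $\mathbb R^m$ with $C$ connected components requires depth $\Omega(\log C)-O(m)$. Here $C\ge m^m$. □

## 7 Related Work

The distance studied here and its quadratic algorithm are due to Sistla [Si05]. Bouyer, Markey and Matteplackel [BMM14] later studied a temporal logic with averaging modalities and proved undecidability results for it. Akazaki and Hasuo [AH15] introduced differently defined averaged operators for signals, and gave an evaluation algorithm for the case where these are not nested. We know of no earlier sublinear algorithm or probe lower bound for nested averaging operators.

Regular languages can be tested with a number of probes independent of $n$ [AKNS01]; see [BFM25] for a recent classification. Those results concern Hamming distance to a language, which is close to Sistla's first semantic distance. The nearest analogue of our gap between the two kinds of algorithm arises in finding monotone patterns of length $r$. There the non-adaptive complexity is $\Theta((\log n)^{\lfloor\log r\rfloor})$ [BCLW19], while $O(\log n)$ adaptive probes suffice for every fixed $r$ [BLW22]. In our problem the adaptive complexity also grows strictly with the depth.

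Several ingredients come from elsewhere.

- Lemma 2.1 is the classical weak type inequality for the one-sided Hardy–Littlewood maximal function.
- Discarding badly placed intervals of a random grid is a technique of Nazarov, Treil and Volberg [NTV03].
- The backtracking walk in Lemma 4.1 is that of Feige, Raghavan, Peleg and Upfal [FRPU94]. We analyze it without assuming monotonicity or a gap in the probabilities.
- Hiding a random scale is a familiar device in property testing. Our counting of open blocks is in the spirit of the sabotage arguments of Ben-David and Kothari [BK18].
- The view of averages as slopes in Section 6 is standard for maximum-density segments; see [CL05].

## 8 Conclusions and Discussion

For finite $k$ and a sufficiently small fixed error, the hardest fixed queries of depth $h$ require $\Theta(\log n\,(\log\log n)^{h-1})$ probes. When the positions are chosen in advance they require $(\log n)^{h+o(1)}$ probes. The lower bounds use neither negation nor Nexttime.

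The approximation bounds count probes, and their constants are not uniform in the query. The constant in the adaptive upper bound is very large, and the error in Theorem 3.4 decreases exponentially with $h$. We have not determined the best dependence on $\varepsilon$ and $h$. A factor $(\log\log n)^h$ also remains between the two non-adaptive bounds.
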